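# Rollout-based Policy Iteration without the Greedy Policy Error: Quasi-Polynomial Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification-based policy iteration searches a policy space $\Pi$ using rollouts from sampled states. It aims at the best policy in $\Pi$, but its guarantees contain the greedy policy error. This term does not decrease with more data and can be large even when $\Pi$ contains an optimal policy. We show how to remove it in general Markov decision processes. Under the classical concentrability condition of Munos, and no other assumption on the process, a nearly best policy in $\Pi$ can be found with a number of transitions that is quasi-polynomial in the effective horizon $h$ and polynomial in the VC and dual VC-dimensions of $\Pi$. If the process is $\kappa$-coverable from every state, the minimax number of transitions is $h^{\Theta(\log\kappa)}$. The dependence on the dual VC-dimension cannot be avoided. Our algorithm uses a policy evaluation step that generalizes across policies at one state. The matching lower bound embeds a private information retrieval scheme in the dynamics.

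## I. Introduction

We study how many simulated transitions are needed to find a nearly best policy in a given policy space $\Pi$, for a discounted Markov Decision Process (MDP) with a large state space and an unknown model. Restricting the policy space is attractive because a simple controller may perform well even when the dynamics and the value function are complicated.

Classification-based algorithms [2], [3], including the CAPI framework of Farahmand et al. [1], build on this observation. They draw states from a distribution $\nu$, estimate the action-values of the current policy there, for instance by rollouts, and fit a member of $\Pi$ to the greedy actions. The aim stated in [1] is to perform nearly as well as the best member of $\Pi$.

The guarantee is of a different kind. It contains the *worst-case greedy policy error*, which measures how far from $\Pi$ the greedy improvement of a member of $\Pi$ can be. Related methods [4], [5] rely on the same closure property, now called policy completeness. Supervised learning needs no such property to compete with the best classifier in a class.

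Without policy completeness, the general-purpose method is the trajectory tree [6], whose cost is exponential in the effective horizon $h=1/(1-\gamma)$. An exponential cost is unavoidable for a learner that has a simulator but no sampling distribution. The same holds for a learner that has a sampling distribution but only one rollout per sampled state [7], [8].

Rollout-based classification algorithms have both resources. For this combination, Krishnamurthy, Li, and Sekhari [7] obtained a polynomial bound for Block MDPs in which every one-step transition law has a bounded density with respect to $\nu$. This leaves open the setting in which approximate dynamic programming is usually analyzed: a general MDP in which only the multi-step state distributions are controlled.

Our main contribution is to treat that setting. Let $d$ and $d^*$ be the VC and dual VC-dimensions of $\Pi$, and let $H$ be the length of a rollout, which is $h$ times a logarithmic factor.

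1. If the concentrability coefficient of Munos [9] is at most $C$, then $(2Ch/\varepsilon)^{O(\log H)}\,\mathrm{poly}(d,d^*)$ transitions suffice to come within $\varepsilon$ of the best policy in $\Pi$. We assume no completeness, realizability, or action gap, and no class of value functions is supplied.
2. If the MDP is $\kappa$-coverable from every state and $\nu$ covers the comparator, then $H^{O(\log\kappa)}$ transitions suffice, up to polynomial factors. We prove a matching lower bound. The problem is thus polynomial for each fixed $\kappa$, but not jointly polynomial in $\kappa$ and $h$.
3. Exponentially many transitions can be necessary if only the concentrability coefficients of [1] are bounded. Under the coefficient of Munos, order $d^*$ transitions can be necessary, even when $d^*$ is exponential in $d$.

The upper bounds come from viewing the value at a fixed state as a function of the policy. We show that policy search reduces to learning this function, and that coverability forces it to have a short description. The results concern sample complexity only. Our algorithm is not computationally efficient.

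## II. Background and Notation

### A. Markov Decision Processes

The state space $\mathcal X$ is a standard Borel space. As in the analysis of [1], there are two actions, $0$ and $1$. The transition kernel is $P$, rewards lie in $[0,1]$ and have mean $r(x,a)$, and the discount factor is $\gamma=1-1/h$. A policy is a measurable map $\pi:\mathcal X\to\{0,1\}$, and $P^\pi$ is its transition kernel. We write $P^a$ for the kernel of the constant action $a$, and $\mu f$ for $\int f\,d\mu$.

Values are normalized to $[0,1]$. For an initial distribution $\rho$, define

$$
v^\pi(x)=(1-\gamma)\,\mathbb E^\pi_x\sum_{t\ge0}\gamma^tR_t,\qquad J(\pi)=\rho v^\pi,\qquad \rho_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\rho(P^\pi)^t .
$$

A *query* draws a state from $\rho$, draws a state from the sampling distribution $\nu$, or draws a reward and a successor for a chosen action at a previously seen state. Rollout-based classification algorithms use this kind of access, called hybrid resets in [7].

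The policy space $\Pi$ is taken to be countable, to avoid questions of measurability. Its VC-dimension is at most $d\ge1$. Its dual VC-dimension, which is the VC-dimension of the functions $\pi\mapsto\pi(x)$ indexed by $x\in\mathcal X$, is at most $d^*\ge1$. For signs of linear combinations of $p$ basis functions, both dimensions are at most $p$. If states are stored in $p$ bits, the dual VC-dimension of every policy space is at most $p$.

### B. Coverage of the MDP

For $C\ge1$, the policies covered by $\nu$ are

$$
\Pi_C=\{\pi\in\Pi:\rho_\pi\le C\nu\}.
$$

Our results hold under either of two assumptions. The first applies the coverability coefficient of [10] at each starting state.

**Definition 1 (Coverability from a State).** Let $\kappa_t(x)$ be the total mass of the smallest measure that dominates $(P^\pi)^t(x,\cdot)$ for every $\pi\in\Pi$. For countable $\mathcal X$,

$$
\kappa_t(x)=\sum_y\sup_{\pi\in\Pi}(P^\pi)^t(x,y).
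$$

**Assumption A1 (Coverability).** For all $x\in\mathcal X$ and $t\ge1$, we have $\kappa_t(x)\le\kappa$.

Roughly, the state at any future time carries at most $\log_2\kappa$ bits about which policy was followed. The dominating measures are unknown and may depend on $x$.

The assumption holds if $P(\cdot|x,a)\le\kappa\mu$ for some distribution $\mu$, and it is preserved by disjoint unions of any number of MDPs. It also holds, with $\kappa=W$, if the state consists of an arbitrary uncontrolled Markov chain and a controlled component with $W$ values. In the last two cases the transition laws of different states can be mutually singular.

**Assumption A2 (Concentrability [9]).** Let

$$
c(t)=\sup_{\pi_1,\dots,\pi_t}\left\|\frac{d(\rho P^{\pi_1}\cdots P^{\pi_t})}{d\nu}\right\|_\infty ,
$$

where the supremum is over all policies, and $c(t)=\infty$ if absolute continuity fails. Then $(1-\gamma)\sum_{t\ge0}\gamma^tc(t)\le C$.

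Under A2 we have $\Pi_C=\Pi$.

## III. The ORPI Framework

We call $\pi\mapsto v^\pi(x)$ the *value profile* of the state $x$. Optimistic Rollout Policy Iteration (ORPI) takes a finite policy space $\Pi_0$ and a finite *dictionary* $\mathcal G$ of functions $\Pi_0\to[0,1]$ with which to approximate profiles. Section IV constructs both without knowledge of the transition kernel.

The other inputs are $C\ge1$ and an accuracy $\eta\in(0,1)$. Set

$$
\beta=\eta^2,\quad K=\lceil\beta^{-2}\ln(e|\mathcal G|)\rceil,\quad m=\lceil\eta^{-2}\rceil,\quad n=\lceil2\eta^{-2}\ln(e|\Pi_0|)\rceil .
$$

Let $H$ be the smallest power of two with $H\ge h\ln(2/\beta)$, so that $\gamma^H\le\beta/2$.

**Policy evaluation.** The procedure $\mathrm{PolicyEval}(x;\pi_1,\dots,\pi_{k-1})$ estimates the whole profile of $x$ from rollouts of the previous policies. For each $j<k$, it computes the average $Y_j$ of $\lceil\beta^{-2}\rceil$ independent normalized returns of $\pi_j$ from $x$, truncated after $H$ steps. For $j\le k$, it forms the exponentially weighted average

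$$
g_j=\frac{\sum_{g\in\mathcal G}w_j(g)\,g}{\sum_{g\in\mathcal G}w_j(g)},\qquad
w_j(g)=\exp\Big(-\sqrt{8\ln|\mathcal G|/K}\,\sum_{i<j}|g(\pi_i)-Y_i|\Big).
$$

If $\sum_{j<k}|g_j(\pi_j)-Y_j|\le\eta K$, it returns the pair $(\underline g_x,\overline g_x)=(g_k,g_k)$. Otherwise it *abstains* and returns the constant functions $(0,1)$.

**Policy improvement.** One sample consists of a state $X_0\sim\rho$, a state $X\sim\nu$, and $m$ transitions $(R_{a,i},X'_{a,i})$ from $X$ for each action $a$. We call PolicyEval independently at these $2+2m$ states. The sample then gives every $\pi\in\Pi_0$ the score

$$
u(\pi)=\underline g_{X_0}(\pi)+Ch\left[\frac1m\sum_{i=1}^m\Big((1-\gamma)R_{\pi(X),i}+\gamma\,\underline g_{X'_{\pi(X),i}}(\pi)\Big)-\overline g_X(\pi)\right]_+ . \tag{1}
$$

> **Algorithm** ORPI$(\Pi_0,\mathcal G,C,\eta)$
>
> For $k=1,\dots,K$:
> 1. Draw $n$ fresh samples.
> 2. Run $\mathrm{PolicyEval}(\cdot\,;\pi_1,\dots,\pi_{k-1})$ at their states.
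> 3. Let $\pi_k\in\Pi_0$ maximize the average $\hat U_k$ of the $n$ scores (1).
>
> Return $\hat\pi$, chosen uniformly from $\pi_1,\dots,\pi_K$.

The first term of (1) predicts the value of $\pi$. The second is a bonus for a Bellman residual that suggests the prediction is too low. A policy with a high score is therefore either good or badly predicted. In the latter case, its rollouts improve the predictions at later iterations.

## IV. Theoretical Analysis

The analysis has three steps. We bound the loss of ORPI for an arbitrary dictionary, construct a small dictionary, and combine the two results. The proofs are in Appendix B.

### A. Performance Loss of ORPI

**Definition 2 (Profile Approximation Error).** For a state $x$, let

$$
\alpha(x)=\inf_G\max_{\pi\in\Pi_0}\mathbb E\,|G(\pi)-v^\pi(x)|,
$$

where $G$ ranges over random elements of $\mathcal G$.

**Theorem 1.** *In every MDP and for every $\pi\in\Pi_0$, ORPI satisfies*

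$$
J(\pi)-\mathbb EJ(\hat\pi)\le h\,\Delta(\pi)+\frac h\eta\,\rho_\pi\alpha+16Ch\eta ,
$$

*where $\Delta(\pi)=(\rho_\pi-C\nu)^+(\mathcal X)$. It makes $O\big(H\eta^{-16}\ln(e|\Pi_0|)\ln^2(e|\mathcal G|)\big)$ queries.*

The first term is the part of the comparator's state distribution that $\nu$ fails to cover. The third is an estimation error.

The second term takes the place of the greedy policy error. It requires no regularity across states, since each state may use its own elements of $\mathcal G$. Because PolicyEval can abstain, it involves only the states that the comparator visits. It is also monotone: enlarging $\mathcal G$ can only decrease it.

### B. Compression of Value Profiles

In an unrestricted MDP, a value profile can take on the order of $2^H$ bits to describe. The next theorem shows that coverability rules this out. Here $\kappa_t$ is computed for $\Pi_0$, and $N$ is the number of distinct vectors $(\pi(x))_{\pi\in\Pi_0}$ as $x$ ranges over $\mathcal X$.

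**Theorem 2.** *For each $\kappa\ge1$ there is a dictionary $\mathcal G$, depending only on $\Pi_0$, $\kappa$, $H$, and $\beta$, with*

$$
\ln|\mathcal G|\le73\,\beta^{-2}H^{11}(2H)^{2\log_2\kappa}\ln(2N+2)
$$

*and the following property. In any MDP with discount factor $\gamma$, let $\mathcal B=\{x:\max_{1\le t\le H}\gamma^t\kappa_t(x)>\kappa\}$. Then for all $x$,*

$$
\alpha(x)\le\frac32\beta+\max_{\pi\in\Pi_0}\sum_{s<H}\gamma^s(P^\pi)^s(x,\mathcal B).
$$

Under A1 the set $\mathcal B$ is empty.

The proof obtains the $H$-step kernel by $\log_2H$ squarings. Each squaring replaces the integral over the middle state by $O(\kappa^2)$ samples, drawn conditionally on both endpoints. A simulator cannot draw such samples, and ORPI never tries to. They serve only to show that a short description of the profile exists, which PolicyEval can then learn from ordinary rollouts.

### C. Sample Complexity

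We now state the main result.

**Theorem 3.** *Let $0<\varepsilon<1$. There is an algorithm that returns $\hat\pi\in\Pi$ with*

$$
\mathbb EJ(\hat\pi)\ge\sup_{\pi\in\Pi_C}J(\pi)-\varepsilon \tag{2}
$$

*within the following number of queries, where $H=O(h\ln(2Ch/\varepsilon))$.*

*(a) Under A1, with $\kappa$ and $C$ given: $(2H)^{4\log_2\kappa}\,\mathrm{poly}(d,d^*,C,h,1/\varepsilon)$.*

*(b) Under A2, with $C$ given: $(2Ch/\varepsilon)^{O(\log H)}\,\mathrm{poly}(d,d^*)$. In this case the supremum in (2) is over all of $\Pi$.*

The output is a deterministic stationary member of $\Pi$, and (2) has no approximation term. Neither bound depends on the size of the state space. We have not optimized the polynomial factors.

A high-probability version follows by repetition. Since $0\le J\le1$, each run is within $2\varepsilon$ of the supremum with probability at least $\varepsilon$. It suffices to compare $O(\varepsilon^{-1}\ln(1/\delta))$ independent outputs by rollouts.

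Additional structure can give a smaller dictionary. The following example covers problems driven by an external process, such as demand or prices.

**Proposition 4.** *Suppose that, in a way unknown to the learner, the state factors into an uncontrolled Markov chain on an arbitrary space and a controlled component with $W$ values. The uncontrolled chain may affect both the rewards and the controlled component. Then (2) can be achieved with $\mathrm{poly}(W,d,d^*,C,h,1/\varepsilon)$ queries.*

## V. Lower Bounds

In this section the learner is stronger than ORPI. It knows $\rho$ and $\nu$, may query any state whether seen or not, and may return any policy, including a randomized or history-dependent one. The proofs are in Appendix C.

Consider a finite family of MDPs with common $\mathcal X$, $\gamma$, $\Pi$, $\rho$, and $\nu$. We call it *$D$-hard* if both of the following hold:

- In each MDP, some member of $\Pi$ maximizes $J$ over all policies.
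- Every learner that makes at most $D/4-1$ queries has $\max_{\pi\in\Pi}J(\pi)-\mathbb EJ(\hat\pi)\ge1/50$ in some MDP of the family.

**Theorem 5.** *Let $b$ be an integer with $3\le b\le h$, and let $\kappa=2^b$. There is a $D$-hard family with*

$$
D\ge\kappa^{\frac18\log_2(2h/b)}
$$

*and $d,d^*\le h$. Each of its MDPs satisfies A1, and $\rho P^{\pi_1}\cdots P^{\pi_t}\le6\nu$ for all $t\ge0$ and $\pi_1,\dots,\pi_t\in\Pi$.*

Theorems 3(a) and 5 determine the minimax rate. Take $\varepsilon=1/100$, and consider all problems that satisfy A1 and have $\Pi_6=\Pi$ and $d,d^*\le h$. As $h\to\infty$, uniformly over $8\le\kappa\le2^{\sqrt h}$, the minimax number of queries is

$$
h^{\Theta(\log\kappa)} .
$$

Theorem 5 also bears on the analysis of CAPI. The coefficients of [1] bound the state distribution obtained by following an optimal policy and then a member of $\Pi$. In the hard family they are all at most $6$, for a suitable choice of optimal policy. Taking $b=\lfloor h\rfloor$ shows that under those coefficients alone, removing the greedy policy error costs $2^{\Omega(h)}$ queries.

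The hard MDP looks up one entry of a large hidden table, at an address spelled out by the actions. Random masks ensure that its state never holds more than $\log_2\kappa$ bits about that address.

The last result concerns $d^*$, which plays no role in the sample complexity of classification.

**Theorem 6.** *Let $h\ge3$ and $L=\lfloor(h-1)/2\rfloor$. There is a $2^L$-hard family in which $\Pi$ has VC-dimension at most $L$ and dual VC-dimension $2^L$. Each of its MDPs satisfies A1 with $\kappa=4$, and $c(t)\le12$ for all $t$.*

Thus the dependence on $d^*$ in both parts of Theorem 3 must be at least linear, up to factors quasi-polynomial in $h$.

## VI. Comparison with Other Work

The closest work is that of Krishnamurthy, Li, and Sekhari [7], which treats the same access model in episodic Block MDPs. Their algorithm identifies states through rollouts of test policies and builds a small emulator that evaluates all of $\Pi$. Both ideas have counterparts here. Their bound is polynomial and does not involve $d^*$, so it is better where it applies. It requires a small latent state space and one-step domination by $\nu$, and neither A1 nor A2 implies these properties.

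Li [8] proves an exponential lower bound under all-policy concentrability, the episodic analogue of A2, when sampled states cannot be revisited. His policy space has small VC and dual VC-dimensions. In the discounted setting, Theorem 3(b) shows that repeated rollouts from the same state avoid an exponential cost.

Jia et al. [11] characterize policy search with a simulator by the spanning capacity of $\Pi$, which is its coverability in the worst MDP. This quantity is exponential for linear policies, whereas A1 concerns only the MDP at hand. Li et al. [12] obtain quasi-polynomial rates in terms of spanning capacity for learners without a simulator. Mhammedi, Foster, and Rakhlin [13] combine resets, optimism, and Bellman residuals under coverability. They assume a given class that contains the optimal action-value function.

Several of our tools come from elsewhere. Generalizing value estimates across policies has been proposed as a practical method [14]. The proof of Theorem 2 combines the midpoint recursion of Savitch [15] with random discretization in the spirit of Rust [16]. Proposition 4 uses common random numbers as in [6], [17], but only in the analysis. The masks in Theorem 5 adapt the private information retrieval scheme of Chor et al. [18]. Hiding latent states behind random names is a standard device [7], [19].

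## VII. Conclusion and Future Work

Rollouts from a covering distribution allow a learner to compete with the best policy in a class, without policy completeness, in general MDPs. Under coverability from every state, the minimax cost is $h^{\Theta(\log\kappa)}$. Under the concentrability condition of Munos, the cost is at most quasi-polynomial.

We do not know whether Theorem 3(b) can be made polynomial. Theorem 5 does not settle this, because it bounds the state distributions of $\Pi$ only, while A2 concerns all policies. It would also be useful to find MDPs and policy spaces for which the dictionary and the maximization of (1) can be handled efficiently.

## Appendix A. Standard Results

We use the following facts.

**(F1) Exponential weights** [20, Theorem 2.2]. Consider $K$ rounds with $M$ experts and a loss in $[0,1]$ that is convex in the prediction. The exponentially weighted average with rate $\sqrt{8\ln M/K}$ has total loss at most that of the best expert plus $\sqrt{(K/2)\ln M}$.

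**(F2) Maximal inequality** [20, Appendix A]. Consider $M$ averages, each of $n$ independent variables in $[0,R]$. The expected largest excess of an average over its mean is at most $R\sqrt{\ln M/(2n)}$.

**(F3) Sauer's lemma and nets** [21]. A class of sets with VC-dimension at most $d$ has at most $(n+1)^d$ traces on $n$ points. An i.i.d. sample from $\nu$ of size $O(d\delta^{-1}\ln(2/\delta))$ meets every set of the class with $\nu$-measure above $\delta$, with probability at least $1-\delta$.

## Appendix B. Proofs of the Upper Bounds

We first analyze PolicyEval at one state. Fix a deterministic sequence $\pi_1,\dots,\pi_K\in\Pi_0$. Let $q_k(x)$ be the probability that $\mathrm{PolicyEval}(x;\pi_1,\dots,\pi_{k-1})$ abstains, and let

$$
e_k(x)=\mathbb E\big[\,|g_k(\pi_k)-v^{\pi_k}(x)|\;\mathbb I\{\text{no abstention}\}\big].
$$

**Lemma 7.** *For every such sequence and every $x$,*

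$$
\sum_{k=1}^Ke_k(x)\le3\eta K,\qquad q_k(x)\le\frac{\alpha(x)}\eta+2\eta .
$$

*Proof.* Both quantities depend only on the law of each call. We may therefore compute them from a single sequence $Y_1,\dots,Y_K$. The bias and the standard deviation of $Y_j$ are each at most $\beta/2$, so $\mathbb E|Y_j-v^{\pi_j}(x)|\le\beta$.

The rounds without abstention form an initial segment, on which the losses $|g_k(\pi_k)-Y_k|$ sum to at most $\eta K+1$. Hence $\sum_ke_k(x)\le\eta K+1+\beta K\le3\eta K$.

The total loss of the best element of $\mathcal G$ is at most the expected total loss of any random element. By (F1),

$$
\mathbb E\sum_{j=1}^K|g_j(\pi_j)-Y_j|\le K(\alpha(x)+\beta)+\sqrt{(K/2)\ln|\mathcal G|}\le K(\alpha(x)+2\beta).
$$

Markov's inequality at the level $\eta K$ gives the bound on $q_k$. ∎

*Proof of Theorem 1.* Let $U_k(\cdot)$ be the expected score (1) at iteration $k$, given $\pi_1,\dots,\pi_{k-1}$.

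**Lower bounding $U_k(\pi)$.** Put $f(x)=\mathbb E\,\underline g_x(\pi)$, so that $\mathbb E\,\overline g_x(\pi)=f(x)+q_k(x)$. Let $\mathcal Tf=(1-\gamma)r(\cdot,\pi(\cdot))+\gamma P^\pi f$ and

$$
\phi=[\mathcal Tf-f-q_k]_+\in[0,1].
$$

Jensen's inequality, applied conditionally on $X$, gives

$$
U_k(\pi)\ge\rho f+Ch\,\nu\phi\ge\rho f+h\,\rho_\pi\phi-h\Delta(\pi).
$$

Telescoping the definition of $\rho_\pi$ gives $J(\pi)=\rho f+h\,\rho_\pi(\mathcal Tf-f)$. Together with Lemma 7, this yields

$$
U_k(\pi)\ge J(\pi)-h\Delta(\pi)-h\,\rho_\pi q_k\ge J(\pi)-h\Delta(\pi)-\frac h\eta\rho_\pi\alpha-2h\eta. \tag{3}
$$

**Upper bounding $U_k(\pi_k)$.** The number $U_k(\pi_k)$ is a deterministic function of $\pi_1,\dots,\pi_k$. So we may fix the realized sequence and use Lemma 7.

An abstention never makes $\underline g_x(\pi_k)$ larger than $v^{\pi_k}(x)$, and never makes $\overline g_x(\pi_k)$ smaller. If all estimates in the bracket of (1) are replaced by $v^{\pi_k}$, then given $X$ the expression inside has mean zero and standard deviation at most $1/(2\sqrt m)\le\eta/2$. Therefore

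$$
U_k(\pi_k)\le J(\pi_k)+\rho e_k+Ch\Big(\frac\eta2+\nu e_k+\nu P^0e_k+\nu P^1e_k\Big).
$$

The four measures on the right do not depend on $k$. Summing over $k$ and applying Lemma 7,

$$
\frac1K\sum_k\big(U_k(\pi_k)-J(\pi_k)\big)\le3\eta+9.5\,Ch\eta . \tag{4}
$$

**Combining the bounds.** Scores lie in $[0,2Ch]$. By the choice of $\pi_k$ and (F2),

$$
\mathbb EU_k(\pi)=\mathbb E\hat U_k(\pi)\le\mathbb E\hat U_k(\pi_k)\le\mathbb EU_k(\pi_k)+Ch\eta .
$$

Averaging over $k$ and using (3) and (4) proves the bound on the loss. The number of queries is at most $Kn(2+2m)(1+KH\lceil\beta^{-2}\rceil)$, which has the stated order. ∎

*Proof of Theorem 2.* **The dictionary.** Let $B=6\kappa$, $M=\lceil16B^2\rceil$, and $I=\lceil2B^2/\beta^2\rceil$. Let $\mathcal F_0$ consist of the constants $0$ and $1$ and all functions $\pi\mapsto\pi(x)$ and $\pi\mapsto1-\pi(x)$ on $\Pi_0$. Define

$$
\mathcal F_{j+1}=\Big\{\frac{2B}M\sum_{i=1}^MF_iF_i':F_i,F_i'\in\mathcal F_j\Big\},\qquad
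\mathcal G=\Big\{\min\Big(1,\frac BI\sum_{i=1}^IF_i\Big):F_i\in\mathcal F_{\log_2H}\Big\}.
$$

Each $\mathcal F_j$ is a finite set of nonnegative functions that contains $0$. We have $\ln|\mathcal G|\le I(2M)^{\log_2H}\ln(2N+2)$. The size bound follows from $2M\le2^{11}\kappa^2$ and $I\le73\kappa^2/\beta^2$.

**An absorbing chain.** Add absorbing states $\top$ and $\bot$. For $x\in\mathcal X\setminus\mathcal B$, let

$$
\bar P^a(x,\cdot)=\gamma P(\cdot|x,a)+(1-\gamma)\big(r(x,a)\delta_\top+(1-r(x,a))\delta_\bot\big).
$$

States in $\mathcal B$ move to $\bot$. Without this last rule, the probability of absorption at $\top$ would be exactly $v^\pi(x)$. Hence

$$
0\le v^\pi(x)-(\bar P^\pi)^H(x,\top)\le\gamma^H+\sum_{s<H}\gamma^s(P^\pi)^s(x,\mathcal B). \tag{5}
$$

Let $1\le t\le H$. For $x\in\mathcal X\setminus\mathcal B$, the measure $(\bar P^\pi)^t(x,\cdot)$ is at most $\gamma^t(P^\pi)^t(x,\cdot)+\delta_\top+\delta_\bot$. For other $x$ it is at most $\delta_\top+\delta_\bot$. Since $\kappa+2\le B/2$, there is a Markov kernel $\mu_t$ such that

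$$
(\bar P^\pi)^t(x,\cdot)\le\tfrac B2\,\mu_t(x,\cdot)\quad\text{for all }x\text{ and all }\pi\in\Pi_0. \tag{6}
$$

**Repeated squaring.** We claim that for every $j\le\log_2H$ and every state $x$, there is a random pair $(Y,F)$, consisting of a state and an element of $\mathcal F_j$, such that for all $\pi\in\Pi_0$ and measurable $E$,

$$
B\,\mathbb E\big[F(\pi)\,\mathbb I\{Y\in E\}\big]=(\bar P^\pi)^{2^j}(x,E),\qquad \mathbb E\big[F(\pi)^2\mid Y\big]\le2. \tag{7}
$$

The law of the pair does not depend on $\pi$. It is measurable in $x$, because the sets $\mathcal F_j$ are finite and densities of kernels on a standard Borel space have jointly measurable versions.

For $j=0$, draw $Y$ from $\frac12(\bar P^0+\bar P^1)(x,\cdot)$, and let $p_a\le2$ be the density of $\bar P^a(x,\cdot)$ with respect to this law. Draw $U$ uniformly from $[0,1]$ and set $F(\pi)=\mathbb I\{BU\le p_{\pi(x)}(Y)\}$. At an absorbing state, $p_0=p_1=1$ and $F$ is a constant function. In all cases $F\in\mathcal F_0$ and (7) holds.

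Suppose (7) holds for $j$. Draw $(Y,F)$ from $x$, and then draw $(Y',F')$ from $Y$ with fresh randomness. Toss a fair coin. On heads, set $(Z,G)=(Y',FF')$. On tails, draw $Z\sim\mu_{2^{j+1}}(x,\cdot)$ and set $G=0$. Applying (7) twice and then (6),

$$
2B^2\,\mathbb E\big[G(\pi)\,\mathbb I\{Z\in E\}\big]=(\bar P^\pi)^{2^{j+1}}(x,E)\le B\,\mathbb P(Z\in E). \tag{8}
$$

Thus $\mathbb E[G(\pi)\mid Z]\le1/(2B)$. Given $Y$, the function $F$ is independent of $(Y',F')$, so $\mathbb E[F(\pi)^2F'(\pi)^2\mid Y,Y']\le4$. It follows that $\mathbb E[G(\pi)^2\mid Z]\le4$.

Now draw $G_1,\dots,G_M$ independently from the conditional law of $G$ given $Z$, and let $\tilde F=\frac{2B}M\sum_iG_i\in\mathcal F_{j+1}$. By (8), the pair $(Z,\tilde F)$ satisfies the identity in (7) for $j+1$. Moreover,

$$
\mathbb E[\tilde F(\pi)^2\mid Z]\le4B^2\Big(\frac1{4B^2}+\frac4M\Big)\le2 .
$$

This proves the claim.

**Averaging.** Take $I$ independent pairs $(Y_i,F_i)$ from $x$ at level $j=\log_2H$. The variable $\frac BI\sum_iF_i(\pi)\mathbb I\{Y_i=\top\}$ has mean $(\bar P^\pi)^H(x,\top)$ and variance at most $2B^2/I\le\beta^2$. Truncating it at $1$ gives a random element of $\mathcal G$ and does not increase the distance to that mean. The theorem follows from (5) and $\gamma^H\le\beta/2$. ∎

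The next lemma shows that A2 implies coverability on average.

**Lemma 8.** *For every policy $\pi$ and all integers $u,s\ge0$ and $t\ge1$, with $\kappa_t$ computed for $\Pi_0$,*

$$
\int\max_{\pi'\in\Pi_0}\big((P^{\pi'})^s\kappa_t\big)\,d\big(\rho(P^\pi)^u\big)\le c(u+s+t).
$$

*Proof.* Follow $\pi$ for $u$ steps, choose the maximizing $\pi'$ at the current state, and follow it for $s$ steps. If $\lambda$ is the resulting state distribution, the left side equals $\lambda\kappa_t$.

For a measurable set $E$, the integral $\int\max_{\pi''\in\Pi_0}(P^{\pi''})^t(y,E)\,\lambda(dy)$ is the probability that a certain history-dependent strategy is in $E$ at time $u+s+t$. By backward induction, some sequence of Markov policies achieves at least this probability. The integral is therefore at most $c(u+s+t)\nu(E)$.

Summing over the cells of a finite partition $\mathcal E$ gives

$$
\int\sum_{E\in\mathcal E}\max_{\pi''\in\Pi_0}(P^{\pi''})^t(y,E)\,\lambda(dy)\le c(u+s+t).
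$$

Take a refining sequence of finite partitions that generates the $\sigma$-algebra. By martingale convergence of the densities with respect to $\sum_{\pi''}(P^{\pi''})^t(y,\cdot)$, the integrand increases to $\kappa_t(y)$. Monotone convergence completes the proof. ∎

*Proof of Theorem 3.* Let $\eta=\varepsilon/(22Ch)$ and $\delta=\eta/h$. Draw $n_0=O(d\delta^{-1}\ln(2/\delta))$ states from $\nu$. Let $\Pi_0$ contain one member of $\Pi$ for each labelling of these states that $\Pi$ realizes. By (F3),

$$
\ln|\Pi_0|\le d\ln(n_0+1),\qquad \ln N\le d^*\ln(|\Pi_0|+1). \tag{9}
$$

Fix $\bar\pi\in\Pi_C$. Let $\pi\in\Pi_0$ agree with it on the sample, and let $E=\{x:\pi(x)\ne\bar\pi(x)\}$. The sets on which members of $\Pi$ disagree with $\bar\pi$ have VC-dimension at most $d$. So $\nu(E)\le\delta$ with probability at least $1-\delta$.

On this event, couple the two policies until their first visit to $E$. Both $|J(\pi)-J(\bar\pi)|$ and the total variation distance between $\rho_\pi$ and $\rho_{\bar\pi}$ are at most

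$$
\sum_{t\ge0}\gamma^t\rho(P^{\bar\pi})^t(E)=h\rho_{\bar\pi}(E)\le C\eta .
$$

In particular, $\Delta(\pi)\le C\eta$. Suppose that the dictionary satisfies

$$
\rho_\pi\alpha\le3\beta. \tag{10}
$$

Then Theorem 1 gives

$$
J(\bar\pi)-\mathbb EJ(\hat\pi)\le\delta+C\eta+Ch\eta+3h\eta+16Ch\eta\le\varepsilon .
$$

For part (a), use the dictionary of Theorem 2. The set $\mathcal B$ is empty, so (10) holds.

For part (b), use that dictionary with $\kappa=H^2C/\beta$. We have $\mathbb I\{x\in\mathcal B\}\le\kappa^{-1}\sum_{t=1}^H\gamma^t\kappa_t(x)$. Theorem 2 and Lemma 8 give

$$
\rho_\pi\alpha\le\frac32\beta+\frac{1-\gamma}\kappa\sum_{s<H}\sum_{t=1}^H\sum_{u\ge0}\gamma^{u+s+t}c(u+s+t)\le\frac32\beta+\frac{H^2C}\kappa\le3\beta .
$$

In both cases, the number of queries follows from Theorems 1 and 2 and (9). ∎

*Proof of Proposition 4.* By the preceding proof, it suffices to give a dictionary with $\alpha\le\beta$ and polynomial $\ln|\mathcal G|$.

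Consider branching programs with $H$ layers of $W$ nodes, a start node in the first layer, and two sinks labelled $0$ and $1$. Each node reads $\pi(y)$ for some state $y$. It has one edge per action, leading to the next layer or to a sink. These programs compute at most $W(N(W+2)^2)^{HW}$ functions on $\Pi_0$. Let $\mathcal G$ consist of the averages of $\lceil\beta^{-2}\rceil$ of them.

Fix $x$ and draw the path of the uncontrolled chain from $x$. Label the nodes of layer $t$ with the $W$ states compatible with that path at time $t$. Conditionally on the path, draw the edges independently. With probability $1-\gamma$, the edge of $(y,a)$ leads to a sink, whose label is $1$ with probability $r(y,a)$. Otherwise it leads to a successor drawn from its conditional law given the path, or to sink $0$ if the layer is the last.

For each $\pi$, the output of this random program has mean within $\gamma^H\le\beta/2$ of $v^\pi(x)$. An average of $\lceil\beta^{-2}\rceil$ independent copies has standard deviation at most $\beta/2$. Hence $\alpha(x)\le\beta$. ∎

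## Appendix C. Proofs of the Lower Bounds

### A. A Common Construction

Both families are built from a *machine* of length $\tau\le h$, with a finite set $\Theta$ of secrets. A latent state $(t,o,\xi)$ consists of a clock $t\in\{0,\dots,\tau-1\}$, a display $o$ from a finite set, and a memory $\xi$ in a finite vector space $\Xi$ over $\mathbb F_2$. One memory bit $z$ is an accumulator. Updates only add to it, and no other variable depends on it.

Every action advances the clock. After the update at clock $\tau-1$, the process enters the absorbing state $\top$ if $z=1$, and the absorbing state $\bot$ otherwise. The reward is $1$ at $\top$ and $0$ elsewhere. A deterministic corridor $w_\tau\to\dots\to w_1$ precedes the machine, and $w_1$ leads to clock $0$.

In the *null model*, the initial pair $(o,\xi)$ is uniform. In *model $\theta$*, it is uniform conditionally on $\lambda_\theta=1$, where $\lambda_\theta$ is the sum of $z$ and certain other memory bits. The machines below have a policy $\pi_\theta\in\Pi$ whose final accumulator equals the initial value of $\lambda_\theta$. In model $\theta$ this policy reaches $\top$ surely. It maximizes $J$, because the time of absorption does not depend on the actions.

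**Hiding the memory.** For each $(t,o)$, choose a map $\psi_{t,o}:\{1,\dots,S|\Xi|\}\to\Xi$ that is exactly $S$-to-one. The actual machine states are the triples $(t,o,u)$, where $u$ is a *name*. A transition decodes $\xi=\psi_{t,o}(u)$, performs the latent update, and draws a uniform name for the new memory. The family consists of the MDPs given by all pairs $(\theta,\psi)$.

**Coverage.** Let $\rho$ be uniform on the corridor. Let $\nu$ put mass $1/3$ uniformly on each of the corridor, the machine states, and $\{\top,\bot\}$. At any time, each corridor state and each clock value has probability at most $1/\tau$. Suppose that the conditional law of $(o,\xi)$ at every clock is at most $\varphi$ times the uniform law. Then the state distribution at every time is at most

$$
\max(3\varphi,6)\,\nu. \tag{11}
$$

**An ideal experiment.** Choose $\theta$ and the maps $\psi_{t,o}$ independently and uniformly. Let the learner make at most $n\le|\Theta|/4-1$ queries, and then run its output for one test episode from $\rho$. We treat the episode as further queries, for a total of $n'\le n+2\tau$.

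In the ideal experiment, every transition into a machine state returns a uniformly random unused name. An unused name submitted by the learner receives an independent uniform memory. Names then carry no information.

The two experiments are close. At most $2n'$ names are ever used. Given their memories, a real transition returns a used name with probability at most $2n'/S$, and otherwise returns a uniform unused name by symmetry. The memory of an unused name is within total variation distance $2n'/S$ of uniform. So the experiments can be coupled to agree except with probability $4n'^2/S$. We take $S$ large enough that this is at most $1/100$.

**Exposed secrets.** Work in the ideal experiment. Fix the learner's randomness, the names, and the start of the test episode. For the first machine, also fix the initial displays. All of these have the same law in every model.

Let $\omega$ collect the remaining random bits of the null model, with a separate block for each query. In both machines, the answers to a fixed list of queries are affine functions of $\omega$. A possible transcript $\sigma$ therefore corresponds to an affine subspace $\Omega_\sigma$.

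Each query $i$ made at $w_1$ creates an initial state, and hence a linear functional $\lambda_{i,\theta}$ of $\omega$. We say that $\sigma$ *exposes* $\theta$ if some nonempty sum of these functionals is constant on $\Omega_\sigma$. If $\theta$ is not exposed, the vector $(\lambda_{i,\theta})_i$ is uniform on $\Omega_\sigma$, as it is on the whole space. In that case,

$$
\mathbb P_\theta(\sigma)=\mathbb P\big(\omega\in\Omega_\sigma\mid\lambda_{i,\theta}=1\text{ for all }i\big)=\mathbb P_{\rm null}(\sigma).
$$

In the null model, the test episode ends at $\bot$ with probability $1/2$, since its initial accumulator is uniform and unobserved. Suppose that

$$
\text{every transcript exposes at most } n+1 \text{ secrets.} \tag{12}
$$

Averaged over $\theta$ and $\psi$, the real test episode then ends at $\bot$ with probability at least

$$
\frac12-\frac{n+1}{|\Theta|}-\frac1{100}\ge0.24 .
$$

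Each such outcome loses at least $\gamma^{2\tau}\ge(1-1/h)^{2h}\ge(2/3)^6>1/12$ relative to $\pi_\theta$. The average loss is thus at least $1/50$. So (12) implies that the family is $|\Theta|$-hard.

### B. Proof of Theorem 5

Let $\ell=\lfloor(b-1)/2\rfloor$, $L=\lfloor\log_2(2h/b)\rfloor$, and $\Sigma=\mathbb F_2^\ell$. Set $\Theta=\Sigma^L$ and $\tau=\ell(2^L-1)\le h$. Since $\ell\ge b/4$ and $L\ge\frac12\log_2(2h/b)$, we have $|\Theta|\ge\kappa^{\frac18\log_2(2h/b)}$.

**The machine.** The display is a pointer $p\in\Sigma$. The memory consists of $z$ and tables $T_j:\Sigma^j\to\mathbb F_2$ for $0\le j\le L$, so $T_0$ is a single bit. Write $T_j[y]$ for the table obtained by fixing the first argument of $T_j$ to $y$.

Time is divided into blocks $i=1,\dots,2^L-1$ of $\ell$ steps each. The $\ell$ actions of a block are added to the $\ell$ coordinates of $p$ in turn. The *level* $j(i)$ of block $i$ is the integer $j$ such that $i$ is an odd multiple of $2^{j-1}$. At the end of a block of level $j$, the machine performs

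$$
T_{j-1}\leftarrow T_{j-1}+T_j[p];\qquad \text{redraw }T_0,\dots,T_{j-2}\text{ uniformly};\qquad z\leftarrow z+T_0 .
$$

For $\theta=(\theta_1,\dots,\theta_L)$, define

$$
\lambda_\theta=z+T_0+T_L(p+\theta_L,\dots,p+\theta_1).
$$

Let $\Pi$ consist of all policies that depend only on the clock inside the machine and play $0$ outside it. Then $d,d^*\le h$. In block $i$, the policy $\pi_\theta$ plays the bits of $\theta_{j(i)}+\theta_{j(i-1)}$, with the second term omitted for $i=1$. If $p^0$ is the initial pointer, then every block of level $j$ ends with $p=y_j:=p^0+\theta_j$.

**The value of $\pi_\theta$.** Let $T_j^{(i)}$ be table $j$ after block $i$, with $i=0$ denoting the initial state. We claim that for each $i<2^L$ divisible by $2^j$,

$$
\sum_{i'=i}^{i+2^j-1}T_0^{(i')}=T_j^{(i)}(y_j,\dots,y_1).
$$

This is trivial for $j=0$. For $j\ge1$, the blocks strictly between $i$ and $i+2^{j-1}$ have level below $j$, so they leave $T_{j-1}$ and $T_j$ unchanged. Block $i+2^{j-1}$ has level $j$. By induction, the two halves of the sum are the values at $(y_{j-1},\dots,y_1)$ of $T_{j-1}^{(i)}$ and of $T_{j-1}^{(i)}+T_j^{(i)}[y_j]$. The mask $T_{j-1}^{(i)}$ cancels, which proves the claim.

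Taking $i=0$ and $j=L$ shows that the final accumulator equals the initial value of $\lambda_\theta$.

**Concentrability.** In every model, $(p,T_0,\dots,T_L)$ is initially uniform. For a fixed action sequence, each operation on this vector is a bijection or a uniform redraw, so it stays uniform. Allowing for the bit $z$, we can apply (11) with $\varphi=2$. This gives the bound $6\nu$.

The policy $\pi_\theta$ is optimal at every state from which it reaches $\top$ surely. Some optimal policy therefore agrees with it on all those states. For that optimal policy, the coefficients of [1] are at most $6$.

**Coverability.** Fix a starting state in the machine and a later clock value. If no block ends in between, only $p$ changes, which gives at most $2^\ell$ possible laws.

Otherwise, let $j$ be the highest level of a block that ends in between. Only one such block has level $j$, because any two blocks of equal level are separated by a block of higher level. Under every policy in $\Pi$, the following hold at the later time:

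- The tables $T_j,\dots,T_L$ have their starting values.
- The table $T_{j-1}$ has its starting value plus $T_j[y]$, for some $y\in\Sigma$ determined by the policy.
- The tables $T_0,\dots,T_{j-2}$ are jointly uniform. They were redrawn at the block of level $j$, and later operations preserve uniformity.

All these laws are dominated by a sum of probability measures indexed by $(y,p,z)$, and there are $2^{2\ell+1}\le\kappa$ such triples. Drawing names preserves this domination.

From a corridor state, the law at each clock is at most twice the uniform law. After absorption there are only two states. Hence A1 holds.

**Exposure.** With the initial pointers and the queries fixed, all pointers are fixed and all memories are linear in $\omega$. The only answers that depend on $\omega$ are the transitions into $\{\top,\bot\}$. There are at most $n+1$ of these, so the linear functionals that are constant on $\Omega_\sigma$ form a space of dimension at most $n+1$.

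The functionals $\lambda_{i,\theta}$ are linearly independent over all pairs $(i,\theta)$, since each involves its own entry of an initial table $T_L$. Sums that expose distinct secrets are therefore linearly independent. This proves (12). ∎

### C. Proof of Theorem 6

Let $\Theta=\{0,1\}^L$ and $\tau=2L+1\le h$. The display is a table $O:\Theta\to\mathbb F_2$. The memory consists of $z$ and a table $T:\Theta\to\mathbb F_2$. Let $\lambda_\theta=z+T(\theta)$.

**The machine.** An action $a$ has the following effect, for $j=1,\dots,L$.

- At clock $2j-2$, redraw $O$. For each $\vartheta\in\Theta$, add $O(\vartheta)$ to $T(\vartheta)$ if $\vartheta_j=a$, and overwrite $T(\vartheta)$ with a fresh bit otherwise.
- At clock $2j-1$, add $a$ to $z$. If $j<L$, redraw $O$. If $j=L$, copy $T$ to $O$ and redraw $T$.
- At clock $2L$, add $a$ to $z$.

Let $\Pi=\{\pi_\theta:\theta\in\Theta\}$. The policy $\pi_\theta$ plays $\theta_j$ at clock $2j-2$ for $j\le L$, plays $O(\theta)$ at the other clocks, and plays $0$ outside the machine. The VC-dimension is at most $\log_2|\Pi|=L$. The displays shatter $\Pi$, so the dual VC-dimension is $2^L$.

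Under $\pi_\theta$, each pair of steps adds the same bit to $T(\theta)$ and to $z$. The last action adds the resulting value of $T(\theta)$ to $z$. The final accumulator therefore equals the initial value of $\lambda_\theta$.

**Coverage.** The update at clock $2j-2$ has an equivalent description. Draw uniform tables $Z$ and $Z'$, and set $T\leftarrow T+Z$. Display $Z(\vartheta)$ if $\vartheta_j=a$, and $Z'(\vartheta)$ otherwise.

In this description $T$ does not depend on the actions. At every clock, $O$ is one of two candidates that do not depend on the actions either. So from any starting state, the latent state at a later time lies in a random set of at most four points whose law is the same for all strategies. This gives A1 with $\kappa=4$.

From the initial distribution, each candidate display forms a uniform pair with $T$. So under every strategy the law of $(O,T,z)$ is at most four times the uniform law. By (11), $c(t)\le12$.

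**Exposure.** Use the original description of the machine. For a fixed list of queries, all answers are affine in $\omega$. Say that a chain of successive transitions from $w_1$ *follows* $\theta$ if its actions at clocks $0,2,\dots,2L-2$ are $\theta_1,\dots,\theta_L$.

Suppose that no chain in the transcript follows $\theta$. Flip the bit $T(\theta)$ in the initial state created by query $i$. Along every chain, this entry is overwritten before $T$ is displayed, so no answer changes. The flip changes $\lambda_{i,\theta}$ and no other $\lambda_{i',\theta}$. As this holds for every $i$, the secret $\theta$ is not exposed.

Each query at clock $2L-2$ completes at most one chain. There are at most $n+1$ such queries, including the one in the test episode. This proves (12). ∎
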